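# Sharp Limits for Efficient Pseudo-Contractive Denoisers, Assuming One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for plug-and-play methods restrict the denoiser, and Wei, Chen and Li proposed pseudo-contractiveness as a mild restriction. We determine how much it can gain, and how much it can still lose, when the denoiser must also be efficient, that is, computable by circuits of polynomial size. We assume one-way functions secure against such circuits. We construct artificial signal distributions on $\mathbb R^d$ for which the least error of an efficient $k$-strictly pseudo-contractive denoiser under white Gaussian noise has an explicit asymptotic value, attained by a ReLU network. For one choice of parameters, every efficient pseudo-contractive denoiser has at least 99% of the squared error of the identity, although an inefficient proximal map and an efficient $(1+o(1))$-Lipschitz network remove almost all the noise. For another choice, with any fixed $\eta\in(0,1)$, the least squared errors of efficient pseudo-contractive, non-expansive and firmly non-expansive denoisers are asymptotic to $d^\eta$, $4d^\eta$ and $2d^{(1+\eta)/2}$. Under mild polynomial bounds on the denoisers, no distribution has asymptotically larger gaps between these classes.

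## 1. Introduction

In a linear inverse problem one observes
$$f=KX+Z,\tag{1.1}$$
where $X\in\mathbb R^d$ is the signal, $K$ is known, and $Z$ is Gaussian noise. Plug-and-play (PnP) methods [17] estimate $X$ by a splitting algorithm in which a trained denoiser $D$ replaces the proximal map of a regularizer. Their convergence depends on conditions on $D$. Proximal maps of convex functions, and the learned resolvents of Pesquet et al. [14], are firmly non-expansive.

Wei, Chen and Li [18] proved convergence of the algorithms PnPI-GD, PnPI-HQS and PnPI-FBS under the weaker condition that $D$ is (strictly) pseudo-contractive. At noise level 25, their firmly non-expansive, non-expansive, pseudo-contractive and unconstrained networks reach 29.06, 29.57, 30.69 and 30.80 dB. These figures compare networks of limited size. We ask how large each gap can be when a size limit is part of the problem.

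Earlier limits relevant to this question are of two kinds.

The first kind ignores the cost of computation. Celentano and Montanari [4] proved lower bounds for convex penalties in regression with Gaussian designs. Tan, Yang and Rush [16] treated right-rotationally invariant designs. Bounds of this kind cannot detect the effect studied here, because our example has a very accurate convex regularizer.

The second kind is computational. Chandrasekaran and Jordan [5] showed how the denoising error grows when a convex constraint is replaced by particular tractable relaxations. Montanari and Vu [13] studied distributions for which denoising itself is believed to be hard. Gupta et al. [7] showed, from one-way functions, that posterior sampling can be hard even when small networks compute the scores. Closest to our setting are Bubeck et al. [3] and Degwekar, Nakkiran and Vaikuntanathan [6]. They constructed easy classification problems for which robust classifiers are hard to learn or to compute. We know of no earlier lower bound for pseudo-contractive denoisers that comes from a size limit.

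We borrow from [3, 6] the device of attaching a short readable part to a long pseudorandom one. Hiding a structured vector in the noise is the "quiet planting" used by Bandeira, Kunisky and Wein [1] for certification problems. Our sums of nearly orthogonal vectors resemble superposition codes [10].

**Contributions.** The lower bounds below assume one-way functions secure against polynomial-size circuits.

- We construct distributions on which the best efficient denoiser in each class, from firmly non-expansive to pseudo-contractive, has an explicit asymptotic error. On some of them a denoiser can have any two of the properties *accurate*, *efficient* and *pseudo-contractive*, but not all three.
- Among efficient denoisers, pseudo-contractiveness can gain a factor 4 over non-expansiveness. It can reduce the normalized error from $2\sqrt\delta$ to $\delta$ relative to firm non-expansiveness, as $\delta\to0$. Under polynomial bounds, both gains are asymptotically the largest possible, including the constants.
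- For $K=I$, efficiently computable fixed points of PnPI-GD can be polynomially less accurate than those of PnPI-HQS, whichever pseudo-contractive denoiser PnPI-GD uses.

Section 2 fixes the definitions. Section 3 gives the example and the main theorems. Section 4 converts denoisers between classes, Section 5 compares classes and algorithms, and Section 6 concludes. The proofs are in the Appendix.

## 2. Efficient Pseudo-contractive Denoisers

Write $A=I-D$, and let $\Delta$ denote the difference of a quantity at two inputs. For $k\in[-1,1]$, let $\mathcal C_k$ be the set of maps $D:\mathbb R^d\to\mathbb R^d$ such that
$$\|\Delta D\|^2\le\|\Delta y\|^2+k\|\Delta A\|^2\tag{2.1}$$
for all pairs of inputs. The usual conditions are special cases:

- $k=-1$: firmly non-expansive;
- $k=1-1/\theta$ with $\frac12<\theta<1$: $\theta$-averaged;
- $k=0$: non-expansive;
- $0<k<1$: $k$-strictly pseudo-contractive;
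- $k=1$: pseudo-contractive.

Throughout, $s=(1+k)/2$. Expanding $\Delta y=\Delta D+\Delta A$ shows that (2.1) is equivalent to each of
$$\langle\Delta D,\Delta A\rangle+s\|\Delta A\|^2\ge0,\qquad \langle\Delta y,\Delta A\rangle\ge(1-s)\|\Delta A\|^2.\tag{2.2}$$

We scale the noise to $Z\sim\mathcal N(0,I_d)$, independent of $X$, and put
$$\operatorname{MSE}(D)=\tfrac1d\,\mathbb E\|D(X+Z)-X\|^2.$$
The identity has $\operatorname{MSE}=1$. All objects depend on an index $n\to\infty$, with $d\le\operatorname{poly}(n)$. We usually suppress this index.

**Definition 2.1.** A sequence of denoisers $D$ is *efficient* if its Lipschitz constants are at most $2^{\operatorname{poly}(n)}$ and the following holds for each fixed integer $p\ge1$. There are randomized Boolean circuits of size $\operatorname{poly}(n)$ which, given $y\in2^{-n^p}\mathbb Z^d$ with $\|y\|\le n^p$, return a vector within $n^{-p}$ of $D(y)$ with probability at least $2/3$.

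By rounding, every ReLU network with polynomially many parameters, each of magnitude at most $2^{\operatorname{poly}(n)}$, is efficient. The architecture, the training time and the amount of training data are unrestricted.

**Hypothesis 2.2.** There exists a one-way function secure against circuits of polynomial size.

The optimal errors will be given by the function
$$\rho_k(c)=\min_{0<t\le1}\left\{t^2+\frac{c^2(1-t)^2}{(s+(1-s)t)^2}\right\},\qquad c>0.\tag{2.3}$$

**Lemma 2.3** (proof in Appendix). *The minimizer $t_*$ in (2.3) is unique and lies in $(0,1)$. Put $\omega=s+(1-s)t_*$ and $m_*=c(1-t_*)/\omega$. Then*
$$\rho_k(c)=t_*^2+m_*^2,\qquad t_*\omega^2=c\,m_*,\tag{2.4}$$
*and the following hold.*

1. *$\dfrac{c^2}{1+c^2}=\rho_1(c)\le\rho_k(c)\le\rho_{-1}(c)<\min\{1,2c\}$.*
2. *For bounded $c$, the number $1-t_*$ is bounded away from zero and $\sqrt c=O(\omega)$.*
3. *As $c\to0$, we have $\rho_k(c)\sim4c^2/(1+k)^2$ for fixed $k>-1$, and $\rho_{-1}(c)\sim2c$.*

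## 3. The proposed example

In this section we assume Hypothesis 2.2. Fix $\eta\in(0,1)$ and $C\ge1$. Let $d=n^{\lceil20/\eta\rceil}$, and let $c=c_n$ be any sequence with
$$d^{(\eta-1)/2}\le c\le C.\tag{3.1}$$
Choose a prime $q\in[n^5,2n^5]$ and set
$$M=n^3q^2,\qquad N=d-M,\qquad R=\tfrac14\sqrt N,\qquad b=\sqrt{c/n}.$$
Thus $M\le4n^{13}$, $N\sim d$ and $c^2d\ge d^\eta\ge n^{20}$. All statements are for large $n$, and implied constants may depend on $\eta$, $C$ and $k$.

We split a vector as $y=(y',y'')\in\mathbb R^M\times\mathbb R^N$. We call $y'$ the *address* and $y''$ the *texture*. The address consists of $n^3$ blocks $y^{(j)}\in\mathbb R^{q\times q}$.

**Addresses.** Regard a seed $u\in\{0,1\}^n$ as the coefficient list of a polynomial over $\mathbb F_q$ of degree less than $n$. Let $h_u\in\mathbb R^{q\times q}$ be $q^{-1/2}$ times the indicator of its graph. Then
$$\|h_u\|=1,\qquad 0\le\langle h_u,h_{\tilde u}\rangle\le n/q\le n^{-4}\quad(u\ne\tilde u).\tag{3.2}$$

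**Textures.** Let $\Gamma:\{0,1\}^n\to\{0,1\}^{nN}$ be a pseudorandom generator (Lemma A.1). Let $\Phi$ be the standard normal distribution function. For an $n$-bit integer $i$, let $Q(i)$ be a dyadic number within $2^{-n}$ of $\Phi^{-1}((i+\frac12)2^{-n})$, computed in polynomial time by bisection. Applied blockwise, $Q$ maps $\{0,1\}^{nN}$ to $\mathbb R^N$.

**Lemma 3.1** (proof in Appendix). *There are permutations $\pi_1,\dots,\pi_{n^3}$ of $\{0,1\}^{nN}$, computed by polynomial-size circuits, such that the vectors $g_{j,v}=Q(\pi_j(v))$, for $v$ in the range of $\Gamma$, satisfy*
$$\Big|\tfrac1N\langle g_{j,v},g_{\tilde j,\tilde v}\rangle-\mathbf 1_{\{(j,v)=(\tilde j,\tilde v)\}}\Big|\le n^{-6}.\tag{3.3}$$

**The signal.** Draw independent uniform seeds $U_j$ and independent Bernoulli variables $\varepsilon_j$ of mean $1/n$, for $1\le j\le n^3$. Define
$$X^{(j)}=R\,\varepsilon_jh_{U_j},\qquad X''=b\sum_j\varepsilon_j\,g_{j,\Gamma(U_j)}.\tag{3.4}$$
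Up to rounding, polynomial-size circuits can sample this distribution. The address lists the textures that are present, and a small network can read it.

**Lemma 3.2** (proof in Appendix). *There is a ReLU network $W:\mathbb R^M\to\mathbb R^N$, of polynomial size and with polynomially bounded weights, such that $W(x')=x''$ for every $x$ in the support of $X$. It is $\Lambda$-Lipschitz on $\mathbb R^M$, where $\Lambda=4b\,(1+O(1/n))$.*

Efficiency alone is therefore no obstacle to denoising, and neither is firm non-expansiveness alone.

**Theorem 3.3** (proof in Appendix). *For the signal (3.4), each of the following denoisers has $\operatorname{MSE}=o(d^{\eta-1})$:*

- *the efficient network $y\mapsto(y',W(y'))$, which is $(1+O(1/n))$-Lipschitz;*
- *the projection onto the convex hull of the support of $X$, which is a proximal map and belongs to every $\mathcal C_k$.*

The next two theorems give the cost of imposing both requirements.

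**Theorem 3.4** (proof in Appendix). *Fix $k\in[-1,1]$. There is $\theta=\frac{4m_*}{n}(1+O(1/n))$ such that the ReLU network*
$$D_k(y)=\big((1-\theta)y',\ t_*y''+(1-t_*)W(y')\big)$$
*belongs to $\mathcal C_k$. For the signal (3.4), $\operatorname{MSE}(D_k)=(1+o(1))\rho_k(c)$.*

**Theorem 3.5** (proof in Appendix). *Assume Hypothesis 2.2 and fix $k\in[-1,1]$. For the signal (3.4), every efficient sequence $D\in\mathcal C_k$ satisfies*
$$\operatorname{MSE}(D)\ge(1-o(1))\,\rho_k(c).$$

The idea is as follows. A texture whose seed is absent from the address looks like noise, so an accurate efficient denoiser removes it. When the seed is present, the denoiser must restore that texture, even if the input contains less of it than before. This behavior works against (2.2). The denoiser can compensate by shrinking the address or by letting noise through, and these are the two terms of (2.3).

**Remark 3.6.** A complexity assumption is needed for this example. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, small circuits can maximize linear functions over the support of $X$ to high precision. The Frank–Wolfe method then makes the projection in Theorem 3.3 efficient.

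## 4. Conversion strategy

We next show that the gaps between classes in Section 3 are extremal as $c\to0$. No hypothesis on one-way functions is used here.

Let $D\in\mathcal C_k$ be Lipschitz and let $\alpha>1$. The map $A$ is continuous and monotone. Hence its resolvent $J=(I+(\alpha-1)A)^{-1}$ is defined everywhere and is firmly non-expansive [12]. Put
$$D^{\alpha}(y)=\mathbb E\,D\big(J(y+\sqrt{\alpha^2-1}\,\tilde Z)\big),\qquad\tilde Z\sim\mathcal N(0,I_d).\tag{4.1}$$
Passing from $D$ to $D\circ J$ multiplies the operator $D^{-1}-I$ by $\alpha$. Its effect on the class is known from the theory of comonotone operators [2]. We also need its effect on the error and on efficiency.

**Theorem 4.1** (proof in Appendix). *Fix $k\in(-1,1]$. Let $D\in\mathcal C_k$ be efficient, with Lipschitz constant and $\|D(0)\|$ at most $\operatorname{poly}(n)$. Suppose that $\operatorname{MSE}(D)\le\delta$ for an arbitrary signal distribution.*

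1. *For each fixed $l\in(-1,k)$, some efficient denoiser in $\mathcal C_l$ has $\operatorname{MSE}\le\big(\frac{1+k}{1+l}\big)^2\delta$.*
2. *If $1/\operatorname{poly}(n)\le\delta<(1+k)^2/4$, some efficient firmly non-expansive denoiser has $\operatorname{MSE}\le(1+k)\sqrt\delta+2\delta^{3/4}$.*

## 5. Comparisons

Hypothesis 2.2 is assumed throughout this section.

### 5.1. Denoising performance

First let $c$ be constant. By Theorem 3.5, every efficient pseudo-contractive denoiser has
$$\operatorname{MSE}\ge\frac{c^2}{1+c^2}-o(1).$$
For $c=10$ this exceeds $0.99$, while both denoisers of Theorem 3.3 have error tending to zero. Thus no training strategy for polynomial-size networks can make global pseudo-contractiveness harmless on all distributions. This remains true on distributions that admit both an accurate pseudo-contractive map and an accurate small network.

Now let $c=d^{(\eta-1)/2}$. Lemma 2.3 and Theorems 3.3–3.5 give Table 1.

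**Table 1.** Least total squared error $d\cdot\operatorname{MSE}$, up to a factor $1+o(1)$.

| Denoiser | Error |
|---|---|
| Efficient, firmly non-expansive | $2d^{(1+\eta)/2}$ |
| Efficient, non-expansive | $4d^\eta$ |
| Efficient, $\frac12$-strictly pseudo-contractive | $\frac{16}{9}d^\eta$ |
| Efficient, pseudo-contractive | $d^\eta$ |
| Efficient, unconstrained | $o(d^\eta)$ |
| Proximal, no efficiency requirement | $o(d^\eta)$ |

The lower bound in the first row covers every convex regularizer whose proximal map is efficient.

More generally, fix $-1<l<k\le1$ and let $\delta\sim4c^2/(1+k)^2$ be the optimal efficient error in $\mathcal C_k$. The optimal efficient errors in $\mathcal C_l$ and $\mathcal C_{-1}$ are then asymptotic to
$$\Big(\frac{1+k}{1+l}\Big)^2\delta\qquad\text{and}\qquad(1+k)\sqrt\delta.$$
The network $D_k$ satisfies the assumptions of Theorem 4.1, so both parts of that theorem are asymptotically sharp.

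In the worst case, non-expansiveness therefore costs 6.02 dB relative to pseudo-contractiveness. Firm non-expansiveness costs asymptotically half of the whole gain in dB over the noisy input. This unbounded loss occurs only at the endpoint $l=-1$.

### 5.2. PnP restoration

Take $K=I$ in (1.1) and the fidelity $G(x)=\frac\mu2\|x-f\|^2$. The algorithms PnPI-GD and PnPI-HQS of [18] seek fixed points of $D-\nabla G$ and $D\circ\operatorname{Prox}_{G/\beta}$, respectively. We regard each fixed point as a function of $f$.

**Corollary 5.1** (proof in Appendix). *Assume Hypothesis 2.2, and take the signal (3.4) with $c=d^{(\eta-1)/2}$.*

1. *For any Lipschitz pseudo-contractive $D$ and any $\mu>0$, if the fixed-point map of PnPI-GD is efficient, its total squared error is at least $(2-o(1))d^{(1+\eta)/2}$. This map is efficient whenever $D$ is efficient and $\operatorname{Lip}(D)$, $\|D(0)\|$ and $1/\mu$ are polynomially bounded.*
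2. *With $D=D_{1/2}$ and $\mu/\beta=d$, the fixed-point map of PnPI-HQS is efficient and has total squared error $(\frac{16}9+o(1))d^\eta$.*

## 6. Conclusion

Assuming one-way functions, we found the exact asymptotic error of efficient denoisers in every class $\mathcal C_k$ on a family of distributions. Relaxing firm non-expansiveness can give a polynomial gain for purely computational reasons. Under polynomial bounds, the further relaxation from non-expansive to pseudo-contractive gains at most a factor 4, and the example attains this factor. Pseudo-contractiveness itself can still prevent almost all denoising.

These are worst-case statements about constraints that hold on all of $\mathbb R^d$. Whether natural images show a similar effect remains open.

## Appendix: Proofs to Lemmas and Theorems

We use two published results.

**Lemma A.1** (Håstad, Impagliazzo, Levin and Luby [8]). *Under Hypothesis 2.2, for every polynomial length $\ell(n)$ there is a polynomial-time map $\Gamma:\{0,1\}^n\to\{0,1\}^{\ell(n)}$ with the following property. For every family of polynomial-size circuits, the acceptance probabilities on $\Gamma(U)$, with $U$ uniform, and on a uniform string differ by less than any inverse polynomial for large $n$.*

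**Lemma A.2** (Sudan [15]). *Given $L$ distinct points of $\mathbb F_q^2$, one can list, in time $\operatorname{poly}(L,n,q)$, all polynomials of degree less than $n$ whose graphs contain at least $\sqrt{2n(L+1)}+n$ of the points.*

### Proof to Lemma 2.3

The function $t\mapsto(1-t)/(s+(1-s)t)$ is nonnegative and convex, with derivative $-(s+(1-s)t)^{-2}$. So the objective in (2.3) is strictly convex, decreasing near $0$ and increasing near $1$. Its minimizer is unique and interior, its minimum is below $1$, and stationarity gives (2.4).

The objective is nonincreasing in $s$. For $s=1$ it is a quadratic with minimum $c^2/(1+c^2)$. For $s=0$ and $c<1$, its value at $t=\sqrt c$ is below $2c$. This proves part 1.

If $c\le C$, then $t_*^2\le\rho_{-1}(C)<1$. Since $\omega\ge t_*$, (2.4) gives $\omega^4\ge t_*\omega^3=c^2(1-t_*)$. This proves part 2.

As $c\to0$ we have $t_*\to0$. If $s>0$, then $\omega\to s$, $m_*\sim c/s$ and $t_*=O(c^2)$. If $s=0$, then $\omega=t_*$ and $t_*^4=c^2(1-t_*)$, so $t_*^2\sim c$ and $m_*^2\sim c$. ∎

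### Proof to Lemma 3.1

The values of $Q$ are $O(\sqrt n)$. Couple $\xi\sim\mathcal N(0,1)$ with the uniform integer $i=\lfloor2^n\Phi(\xi)\rfloor$. The bounded quantile cells have total length $O(\sqrt n)$, and every cell has probability $2^{-n}$. Using the Gaussian tail bound for the two unbounded cells, we get
$$\mathbb E\,(Q(i)-\xi)^2=O(n2^{-n}).\tag{A.1}$$

Identify $\{0,1\}^{nN}$ with the field of order $2^{nN}$. Let the $\pi_j$ be affine maps of this field with independent uniform coefficients. Except with exponentially small probability, all of them are permutations. For distinct pairs $(j,v)$, the strings $\pi_j(v)$ are uniform and pairwise independent.

Each inner product in (3.3) is therefore a sum of $N$ independent terms of size $O(n)$. By (A.1), the mean of each term is within $2^{-\Omega(n)}$ of the indicator in (3.3). By Hoeffding's inequality [9], a given instance of (3.3) fails with probability at most $2\exp(-\Omega(Nn^{-14}))$. There are at most $n^64^n$ instances and $N\ge n^{20}/2$, so a good choice exists. ∎

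### Proof to Lemma 3.2

Let $B$ be the set of nonnegative $q\times q$ matrices whose row sums are at most $q^{-1/2}$. It is convex, lies in the unit ball, and contains $0$ and every $h_u$. Let $P$ be the projection onto $B$, and define
$$\varphi_u(z)=\frac{(\langle Pz,h_u\rangle-1/n)_+}{1-1/n},\qquad \psi_v(z)=\max_{u:\,\Gamma(u)=v}\varphi_u(z),$$
$$W(y')=b\sum_j\sum_v\psi_v(y^{(j)}/R)\,g_{j,v}.$$
We have $\varphi_u(0)=0$, and $\varphi_u(h_{\tilde u})=\mathbf 1_{\{u=\tilde u\}}$ by (3.2). Hence $W(x')=x''$ on the support.

*Lipschitz constant.* Suppose that $L\ge1$ seeds have $\varphi_u(z)>0$. Summing over them and using (3.2) gives
$$L/n\le\Big\|\sum h_u\Big\|\le\sqrt{L(1+Ln^{-4})},$$
so $L\le2n^2$. At most $4n^2$ seeds are thus active at either of two given inputs. Their Gram matrix has norm at most $1+4n^{-2}$, and $P$ is non-expansive. Therefore
$$\sum_v|\Delta\psi_v|^2\le\sum_u|\Delta\varphi_u|^2\le(1+O(1/n))\|\Delta z\|^2.$$
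The difference $\Delta W$ involves at most $4n^5$ vectors $g_{j,v}$. By (3.3), their Gram matrix has norm at most $N(1+4/n)$. It follows that
$$\|\Delta W\|^2\le(1+O(1/n))\frac{b^2N}{R^2}\|\Delta y'\|^2=(1+O(1/n))\,16b^2\|\Delta y'\|^2.$$

*The network.* It suffices to treat one block. ReLU networks of polynomial size can compute maxima, sort, and simulate Boolean circuits on exact bits. They can also multiply a bit $\chi$ by a number $x\in[0,1]$, since $\chi x=(\chi+x-1)_+$.

On each row, $P$ acts as $z\mapsto(z-\tau)_+$, where
$$\tau=\max\Big\{0,\ \max_i\frac{S_i-q^{-1/2}}{i}\Big\}$$
and $S_i$ is the sum of the $i$ largest entries of the row. So a network computes $\zeta=\sqrt q\,Pz$. Its entries lie in $[0,1]$ and sum to at most $q$. If $\varphi_u(z)>0$, the entries on the graph of $u$ sum to more than $q/n$. At least $q/(2n)$ of them are then at least $1/(2n)$.

Choose $2q^2+1$ disjoint closed intervals of inverse polynomial length in $[\frac1{4n},\frac1{2n}]$. For each interval, apply to every entry of $\zeta$ the ramp that rises from $0$ to $1$ across that interval.

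Suppose that the interval contains no entry of $\zeta$. The outputs are then exact bits. They mark at most $4nq$ points, including all entries that are at least $1/(2n)$. Since $q\ge n^5$, for large $n$ we have
$$q/(2n)\ge\sqrt{2n(4nq+1)}+n.$$
By Lemma A.2, a polynomial-size circuit produces a list containing all seeds with $\varphi_u(z)>0$. It also produces their graphs and the bits of their textures, and it groups seeds with equal values of $\Gamma$. Sums, maxima and products with bits now give $\sum_v\psi_v(z)g_{j,v}$ exactly.

At most $q^2$ of the intervals contain an entry of $\zeta$. So a majority of the $2q^2+1$ copies are exact, and their coordinatewise median is exact for every input. This use of medians follows [11]. All weights are polynomially bounded. ∎

### Proof to Theorem 3.3

The first map is $\sqrt{1+\Lambda^2}$-Lipschitz, and $\Lambda^2=O(1/n)$. Its total squared error is at most $(1+\Lambda^2)M=O(n^{13})$.

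For the projection, fix a support point $x$ and let $e$ be the error at the input $x+Z$. Then $\|e\|^2\le\langle Z,e\rangle$. Also $e=\sum_iw_i(x_i-x)$, where $w_i\ge0$ and the $x_i$ are the other support points.

All addresses are vertices of the cube $[0,R/\sqrt q]^M$. In each address coordinate the differences $x_i'-x'$ therefore have a common sign. Together with $\|x_i-x\|\le2\|x_i'-x'\|$, which follows from Lemma 3.2, this gives
$$\sum_iw_i\|x_i-x\|\le2\sum_iw_i\|x_i'-x'\|_1=2\|e'\|_1\le2\sqrt M\,\|e\|.$$
Consequently
$$\|e\|\le2\sqrt M\,\max_i\frac{|\langle Z,x_i-x\rangle|}{\|x_i-x\|}.$$
The support has at most $(2^n+1)^{n^3}$ points, so $\mathbb E\|e\|^2=O(Mn^4)=O(n^{17})$. Both total errors are $o(d^\eta)$. ∎

### Proof to Theorem 3.4

Put $\kappa=1-t_*$. The residual of $D_k$ is $A(y)=(\theta y',\ \kappa(y''-W(y')))$. Using $\Delta y''=\Delta W+\Delta A''/\kappa$ and $1/\kappa-1+s=\omega/\kappa$, we get
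$$\langle\Delta y,\Delta A\rangle-(1-s)\|\Delta A\|^2\ge\theta(1-\theta)\|\Delta y'\|^2-\Lambda\|\Delta y'\|\|\Delta A''\|+\frac\omega\kappa\|\Delta A''\|^2.$$
The right side is nonnegative if
$$\theta(1-\theta)=\frac{\Lambda^2\kappa}{4\omega}=\frac{4m_*}{n}(1+O(1/n)).$$
Since $m_*<1$, the smaller root $\theta$ has the stated size. By (2.2), $D_k\in\mathcal C_k$.

The error is
$$D_k(X+Z)-X=(-\theta X',\ t_*Z'')+\big((1-\theta)Z',\ \kappa(W(X'+Z')-W(X'))\big).$$
We have $\mathbb E\|X'\|^2=n^2R^2=n^2N/16$. So the first vector has mean square $(1+o(1))(m_*^2+t_*^2)N$. The second has mean square $O(M)$, which is $o(\rho_k(c)N)$ by (3.1) and Lemma 2.3. ∎

### Proof to Theorem 3.5

Let $e=D(X+Z)-X$, and define $r,m\ge0$ and $t$ by
$$r^2=\tfrac1N\mathbb E\|e\|^2,\qquad m^2=\tfrac1N\mathbb E\|e'\|^2,\qquad t=\tfrac1N\mathbb E\langle e'',Z''\rangle.$$
By the Cauchy–Schwarz inequality, $m^2+t^2\le r^2$. Put $r_*=\sqrt{\rho_k(c)}$. We must show that $r\ge(1-o(1))r_*$, so we consider only those $n$ for which $r\le r_*$. Set
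$$\lambda=\frac b{2\omega},\qquad\nu=1-\sqrt{1-\lambda^2}.$$
Lemma 2.3 gives
$$r\le1,\qquad r=O(\sqrt c)=O(\omega),\qquad0\le\nu\le\lambda^2=\frac{c}{4n\omega^2}=O(1/n).\tag{A.2}$$

**Step 1: a pair of inputs.** Draw the variables in (3.4), the noise $Z$, and an independent uniform block $j$. Let $X_0$ and $X_1$ be the signals obtained by setting $\varepsilon_j=0$ and $\varepsilon_j=1$. Put $g=g_{j,\Gamma(U_j)}$ and
$$Z_0=(Z',\ \sqrt{1-\lambda^2}\,Z''+\lambda g),\qquad Z_1=Z,\qquad e_i=D(X_i+Z_i)-X_i.$$
Here $\Delta$ means the value with index $1$ minus the value with index $0$. Thus $\Delta Z=(0,\nu Z''-\lambda g)$ and $\Delta X''=bg$. The address $\Delta X'$ has norm $R$ and is supported on block $j$.

Apply the first inequality of (2.2) with $\Delta D=\Delta X+\Delta e$ and $\Delta A=\Delta Z-\Delta e$. Adding $(1-s)\|\Delta e-t_*\Delta Z\|^2$ cancels the term quadratic in $\Delta e$ and yields
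$$0\le H+\langle\Delta e,\ (1-2\omega)\Delta Z-\Delta X\rangle,$$
where
$$H=\langle\Delta X,\Delta Z\rangle+(s+(1-s)t_*^2)\|\Delta Z\|^2.$$
Since $b=2\omega\lambda$, the texture of $(1-2\omega)\Delta Z-\Delta X$ is
$$w=(1-2\omega)\nu Z''-\lambda g.$$
Bounding the address term by Cauchy–Schwarz, we obtain the pointwise inequality
$$F_0+F_1+H\ge0,\tag{A.3}$$
where
$$F_0=R\|e_0^{(j)}\|-\langle e_0'',w\rangle,\qquad F_1=R\|e_1^{(j)}\|+\langle e_1'',w\rangle.$$
The variable $F_0$ is a function of $(j,X_0,Z,g)$. It depends on the seed $U_j$ only through $g$.

**Step 2: replacing the hidden texture by noise.** Let $\hat g\sim\mathcal N(0,I_N)$ be independent of all earlier variables. Define $\hat Z_0,\hat e_0,\hat w,\hat F_0$ by replacing $g$ with $\hat g$. Then $\hat Z_0$ is standard Gaussian and independent of $(j,X_0)$. We claim that
$$\mathbb E\hat F_0+\mathbb EF_1+\mathbb EH\ge-o(1).\tag{A.4}$$

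Let $\chi$ clip real numbers to $[-d^8,d^8]$. It is nondecreasing and odd, so (A.3) implies
$$\mathbb E\chi(F_0)+\mathbb E\chi(F_1+H)\ge0.$$
The laws of $X_0$ and $X_1$ have densities at most $2$ and $n$ with respect to the law of $X$. Hence $\mathbb E\|\hat e_0\|^2\le2N$ and $\mathbb E\|e_1\|^2\le nN$. The vectors $w$ and $\hat w$ have $L^6$ norms $O(\sqrt d)$. By Hölder's inequality, $\hat F_0$ and $F_1+H$ have $L^{3/2}$ norms $O(d^2)$. Since $|\chi(x)-x|\le d^{-4}|x|^{3/2}$, clipping changes their expectations by $O(1/d)$. It remains to show that $\mathbb E\chi(F_0)=\mathbb E\chi(\hat F_0)+o(1)$.

Consider the following test on a string $V\in\{0,1\}^{nN}$. Sample $(j,X_0,Z)$, put $g=Q(\pi_j(V))$, and accept with probability $\frac12+\frac12d^{-8}\chi(F_0)$. Because $D$ is efficient, polynomial-size circuits implement this test with acceptance probability correct to within $d^{-9}$. Indeed, polynomially many digits absorb the Lipschitz constant of $D$, and the input has polynomial norm except with exponentially small probability. Coordinatewise medians of repeated evaluations make the probability of a failed evaluation exponentially small.

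Let $\tilde g$ be the image under $Q$ of an independent uniform string, and define $\tilde Z_0,\tilde F_0$ accordingly. Each $\pi_j$ is a permutation, so Lemma A.1 applied to the test gives
$$\mathbb E\chi(F_0)=\mathbb E\chi(\tilde F_0)+o(1).$$

By (A.1), we can couple $\tilde g$ and $\hat g$ so that $\mathbb E\|\tilde g-\hat g\|^2=2^{-\Omega(n)}$. Given these vectors, the laws of $\tilde Z_0$ and $\hat Z_0$ are Gaussians at total variation distance $O(\|\tilde g-\hat g\|)$. So the two experiments can be coupled, with the same $(j,X_0)$, so that $\tilde Z_0=\hat Z_0$ except with probability $2^{-\Omega(n)}$.

On that event the two errors coincide. Since $Z''=(Z_0''-\lambda g)/\sqrt{1-\lambda^2}$, we then have $|\tilde F_0-\hat F_0|=O(\|\hat e_0\|\,\|\tilde g-\hat g\|)$. Hence $\mathbb E\chi(\tilde F_0)=\mathbb E\chi(\hat F_0)+o(1)$, which proves (A.4).

**Step 3: the address terms.** Averaging over $j$ gives
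$$\mathbb E\|e_1^{(j)}\|^2=\frac{\mathbb E\sum_i\varepsilon_i\|e^{(i)}\|^2}{n^2},\qquad \mathbb E\|\hat e_0^{(j)}\|^2=\frac{\mathbb E\sum_i(1-\varepsilon_i)\|e^{(i)}\|^2}{n^3-n^2}.$$
The numerators sum to $m^2N$. By Cauchy–Schwarz and (A.2),
$$R\,\mathbb E\big(\|\hat e_0^{(j)}\|+\|e_1^{(j)}\|\big)\le\frac{mN}{4n}(1+O(1/n))=N\lambda^2\,\frac{\omega^2m}{c}(1+O(1/n)).\tag{A.5}$$

**Step 4: the texture terms.** Let $S=\sum_i\varepsilon_i$. Forcing a uniformly chosen $\varepsilon_j$ to equal $0$ or $1$ reweights the law of $(\varepsilon_i,U_i)_i$ by
$$L_0=\frac{n^3-S}{n^3-n^2}\qquad\text{or}\qquad L_1=\frac S{n^2}.$$
Both weights have mean $1$ and variance at most $n^{-2}$, and both are independent of $Z$. Define
$$t_0=\tfrac1N\mathbb E\langle\hat e_0'',\hat Z_0''\rangle,\qquad t_1=\tfrac1N\mathbb E\langle e_1'',Z''\rangle.$$
Then
$$|t_i-t|=\tfrac1N\big|\mathbb E[(L_i-1)\langle e'',Z''\rangle]\big|\le r/n.$$

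Given $(j,X_0,\hat Z_0)$, the conditional means of $\hat g$ and $Z''$ are $\lambda\hat Z_0''$ and $(1-\nu)\hat Z_0''$. Therefore
$$-\mathbb E\langle\hat e_0'',\hat w\rangle=N\big(\lambda^2-(1-2\omega)\nu(1-\nu)\big)t_0.$$

For the other input, (3.3) gives $\mathbb E\|X''/b\|^2\le N(\mathbb ES+n^{-6}\mathbb ES^2)\le2n^2N$. Averaging over $j$, we find
$$|\mathbb E\langle e_1'',g\rangle|=n^{-2}\,|\mathbb E\langle e'',X''/b\rangle|\le\sqrt2\,rN/n.$$
Thus $\mathbb E\langle e_1'',w\rangle=N(1-2\omega)\nu t_1+O(\lambda rN/n)$.

We add the two terms and use (A.2), together with $r/(\lambda n)=2\omega r/\sqrt{cn}$. The result is
$$\mathbb E\langle e_1'',w\rangle-\mathbb E\langle\hat e_0'',\hat w\rangle=N\lambda^2\Big(t+O\Big(\frac rn+\frac r{\lambda n}\Big)\Big)=N\lambda^2\big(t+O(\omega n^{-1/2})\big).\tag{A.6}$$

**Step 5: conclusion.** The vector $g$ is independent of $Z$, and $\|g\|^2=N(1+O(n^{-6}))$. Also $s+(1-s)t_*^2\le\omega$. Hence
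$$\mathbb EH=N\lambda^2\big(-2\omega+s+(1-s)t_*^2+O(\omega/n)\big)=-N\lambda^2\big(t_*+\omega(1-t_*)+O(\omega/n)\big).\tag{A.7}$$

Insert (A.5)–(A.7) into (A.4) and divide by $N\lambda^2$. By (3.1), $1/(N\lambda^2)=4n\omega^2/(Nc)=o(\omega)$. We obtain
$$t+(1+o(1))\frac{\omega^2}{c}\,m\ge t_*+\omega(1-t_*)-o(\omega).$$
Now multiply by $t_*$. By (2.4), $t_*\omega^2/c=m_*$ and $t_*\omega(1-t_*)=m_*^2$. Since $1-t_*$ is bounded away from zero,
$$t_*t+(1+o(1))\,m_*m\ge t_*^2+(1-o(1))\,m_*^2\ge(1-o(1))\,r_*^2.$$
By Cauchy–Schwarz, the left side is at most $(1+o(1))r_*r$. So $r\ge(1-o(1))r_*$, and $\operatorname{MSE}(D)=r^2N/d\ge(1-o(1))\rho_k(c)$. ∎

### Proof to Theorem 4.1

*The class.* If $y=J(v)$, then $v=y+(\alpha-1)A(y)$. The residual of $D\circ J$ at $v$ is therefore $\alpha A(y)$. By (2.2),
$$\langle\Delta v,\alpha\Delta A\rangle\ge\alpha(\alpha-s)\|\Delta A\|^2=(1-s/\alpha)\|\alpha\Delta A\|^2.$$
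By Jensen's inequality, $D^\alpha$ also satisfies (2.2) with $s/\alpha$ in place of $s$. Multiplying its residual by $1-s/\alpha$ shows that
$$T=\frac s\alpha I+\Big(1-\frac s\alpha\Big)D^\alpha$$
is firmly non-expansive.

*The error.* For $x,z\in\mathbb R^d$, put $e=D(x+z)-x$. The definition of $J$ gives
$$D(J(x+\alpha z))-x=\frac{\alpha}{\alpha-1}\big(J(x+\alpha z)-(x+z)\big),\qquad x+z=J\big(x+\alpha z-(\alpha-1)e\big).$$
Since $J$ is non-expansive, $\|D(J(x+\alpha z))-x\|\le\alpha\|e\|$.

Let $\bar Z=(Z+\sqrt{\alpha^2-1}\,\tilde Z)/\alpha$, which is standard Gaussian, and let $\bar e=D(J(X+\alpha\bar Z))-X$. Then $\mathbb E\|\bar e\|^2\le\alpha^2\delta d$. The error of $D^\alpha$ is $\mathbb E[\bar e\mid X,Z]$, so $\operatorname{MSE}(D^\alpha)\le\alpha^2\delta$. The choice $\alpha=(1+k)/(1+l)$ gives the bound in part 1.

Moreover, $\mathbb E\langle Z,\bar e\rangle=\alpha^{-1}\mathbb E\langle\bar Z,\bar e\rangle\le d\sqrt\delta$. Hence
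$$\operatorname{MSE}(T)\le\frac{s^2}{\alpha^2}+\frac{2s}{\alpha}\sqrt\delta+\alpha^2\delta.$$
The choice $\alpha^2=s/\sqrt\delta>1$ gives the bound in part 2.

*Efficiency.* In both cases $\alpha\le\operatorname{poly}(n)$. The map $F=I+(\alpha-1)A$ is $1$-strongly monotone and $L$-Lipschitz with $L\le\operatorname{poly}(n)$. The iteration $y\mapsto y-L^{-2}(F(y)-v)$ contracts by the factor $\sqrt{1-L^{-2}}$. Its fixed point $J(v)$ has norm at most $\|v\|+\alpha\|D(0)\|$. Polynomially many steps, with inverse polynomial errors, therefore compute $D(J(v))$ to any prescribed inverse polynomial accuracy. The integrand in (4.1) has polynomial variance, so polynomially many samples approximate its mean. ∎

### Proof to Corollary 5.1

A fixed point of PnPI-GD solves $x+A(x)/\mu=f$. The fixed-point map is thus the resolvent of $A/\mu$, which is firmly non-expansive. The lower bound follows from Theorem 3.5 with $k=-1$ and Lemma 2.3. The iteration in the preceding proof gives the efficiency statement.

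For PnPI-HQS, the fixed point solves $x=D_{1/2}\big(\frac{x+df}{1+d}\big)$. The map $D_{1/2}$ is $3$-Lipschitz, so the right side is a contraction in $x$ with factor $3/(1+d)$. The fixed-point map is therefore efficient, and
$$\|x-D_{1/2}(f)\|\le\frac{3}{d-2}\,\|D_{1/2}(f)-f\|.$$
The right side has mean square $O(1/d)$. Theorem 3.4 and Lemma 2.3 complete the proof. ∎

## References

[1] A. S. Bandeira, D. Kunisky and A. S. Wein, Computational hardness of certifying bounds on constrained PCA problems, ITCS, 2020.

[2] H. H. Bauschke, W. M. Moursi and X. Wang, Generalized monotone operators and their averaged resolvents, Math. Program. 189, 2021.

[3] S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn, Adversarial examples from computational constraints, ICML, 2019.

[4] M. Celentano and A. Montanari, Fundamental barriers to high-dimensional regression with convex penalties, Ann. Statist. 50, 2022.

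[5] V. Chandrasekaran and M. I. Jordan, Computational and statistical tradeoffs via convex relaxation, PNAS 110, 2013.

[6] A. Degwekar, P. Nakkiran and V. Vaikuntanathan, Computational limitations in robust classification and win-win results, COLT, 2019.

[7] S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun, Diffusion posterior sampling is computationally intractable, arXiv:2402.12727, 2024.

[8] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby, A pseudorandom generator from any one-way function, SIAM J. Comput. 28, 1999.

[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58, 1963.

[10] A. Joseph and A. R. Barron, Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity, IEEE Trans. Inform. Theory 58, 2012.

[11] J. Lu, Z. Shen, H. Yang and S. Zhang, Deep network approximation for smooth functions, SIAM J. Math. Anal. 53, 2021.

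[12] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29, 1962.

[13] A. Montanari and V. Vu, Computational bottlenecks for denoising diffusions, arXiv:2503.08028, 2025.

[14] J.-C. Pesquet, A. Repetti, M. Terris and Y. Wiaux, Learning maximally monotone operators for image recovery, SIAM J. Imaging Sci. 14, 2021.

[15] M. Sudan, Decoding of Reed Solomon codes beyond the error-correction bound, J. Complexity 13, 1997.

[16] B. Tan, A. Yang and C. Rush, Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs, arXiv:2608.07432, 2026.

[17] S. V. Venkatakrishnan, C. A. Bouman and B. Wohlberg, Plug-and-play priors for model based reconstruction, IEEE GlobalSIP, 2013.

[18] D. Wei, P. Chen and F. Li, Learning pseudo-contractive denoisers for inverse problems, arXiv:2402.05637, 2024.
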